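# THE PARAMETRIC COMPLEXITY OF THE RANDOM MULTIPLE-CHOICE KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the optimal value of the multiple-choice continuous knapsack problem as a function of the capacity. There are $n$ groups of $m$ items, $m$ is fixed, and all weights and profits are independent and uniform on $[0,1]$. Experiments of Ibaraki, Hasegawa, Teranaka and Iwase suggest that such problems are about as easy as their LP relaxations, whose value functions have $O(n)$ linear pieces. We show that this does not extend to solving them for all capacities. The expected number of linear pieces of the exact value function is $\Theta(n\log\log n)$ for $m=2$ and $\Theta(n^{2-2/m}/\log n)$ for $m\ge3$. For the 0-1 version, which includes the ordinary 0-1 knapsack problem, the expected number of Pareto-optimal solutions is $\Theta(n^2/\log n)$. For this distribution, the last result improves the known bound $O(n^2)$.

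## 1. Introduction

Our subject is the dependence of the following problem on its capacity $b\ge0$.

$$P:\ \text{maximize } \sum_{i=1}^n\sum_{j=1}^m c_{ij}x_{ij} \tag{1.1}$$

$$\text{subject to } \sum_{i=1}^n\sum_{j=1}^m a_{ij}x_{ij}\le b,\qquad 0\le x_{ij}\le1, \tag{1.2}$$

$$x_{ij}x_{ij'}=0\quad\text{for all } i \text{ and } j\ne j'. \tag{1.3}$$

A pair $e=(i,j)$ is an *item* of *group* $i$, with weight $a_e$ and profit $c_e$. There are $N=mn$ items. Requiring $x_{ij}\in\{0,1\}$ gives the discrete version $P'$, which for $m=1$ is the ordinary 0-1 knapsack problem.

For either problem, let $z(b)$ be the optimal value and $K$ the number of linear pieces of $z$ on $[0,\infty)$. A planner who has not yet chosen the capacity, for example, needs a table of $K$ rows to list the trade-off between capacity and profit. For $P'$ the pieces are horizontal, and $K$ is the number of Pareto-optimal solutions.

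Throughout the paper, $m$ is fixed and the $2N$ coefficients are independent and uniform on $[0,1]$. For $m=2$ this is the real-valued form of the type A problems of Ibaraki, Hasegawa, Teranaka and Iwase [8]. Constants may depend on $m$, and logarithms are natural.

In [8], the LP relaxation of $P$ is solved from a sorted list of at most $N$ numbers, and the same list serves for every $b$. The experiments there indicate that exact solution of a type A problem takes the same order of time, $O(N\log N)$. The authors also remark that $P$ appears easier than $P'$. Later work treated approximation [7], the relaxation [12] and the convex hull (see [4]). We know of no estimate of the average of $K$ for $P$.

For the ordinary knapsack problem, $K$ governs the running time of the Nemhauser-Ullmann algorithm [11]. Beier and Vöcking [2] proved that $\mathrm EK$ is polynomial when the profits are uniformly random. The best bound known to us is $O(n^2)$ [1], and it also applies to $P'$. It is attained when the weights are chosen by an adversary [2], but that construction does not apply to random weights.

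We determine the order of $\mathrm EK$ for both problems. We also determine the order of $\mathrm EF$, where $F$ is the total number of times that a variable of the optimal solution jumps between 0 and 1 as $b$ increases.

| Problem | $\mathrm EK$ | $\mathrm EF$ |
|---|---|---|
| $P$, $m=2$ | $\Theta(n\log\log n)$ | $\Theta(n\log n)$ |
| $P$, $m\ge3$ | $\Theta(n^{2-2/m}/\log n)$ | $\Theta(n^{2-2/m})$ |
| $P'$, $m\ge1$ | $\Theta(n^2/\log n)$ | $\Theta(n^2)$ |

The idea is as follows. Near a small Lagrange multiplier $\lambda$, a group can change its weight continuously at little cost only if all its profits are small. Such groups are rarer, by a factor $\lambda^{m-1}$, than groups which can cheaply exchange one item for another. Locally, $P$ therefore resembles a 0-1 problem with $M=\min(n\lambda,\lambda^{1-m})$ items. It has about $M$ jumps per unit of capacity, and about $\log M$ of them occur at once.

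Sections 2 and 3 relate $z$ to the LP relaxation. Section 4 expresses $\mathrm EF$ as an integral by exposing one profit last, a device taken from [1] [2]. Section 5 shows how many variables jump at once. It adapts the reduced-cost arguments of Lueker [9] and of Goldberg and Marchetti-Spaccamela [6], with a count of the kind used in [3] [5]. The only nonelementary result that we quote is a theorem on random subset sums [10]. Sections 6 and 7 prove the lower and upper bounds.

Thus, measured by $\mathrm EK$, the problem $P$ with $m\ge2$ lies strictly between its relaxation and $P'$. For $m\ge3$, no algorithm can list its value function in expected time $O(N\log N)$.

## 2. Some Properties of the Value Function

The deterministic statements in Sections 2 and 3 apply to every subfamily of the items. Let $\rho_e=c_e/a_e$. Let $\rho_i$ be the largest ratio in group $i$, and $\alpha_i$ the weight of the item attaining it. Almost surely all ratios are distinct.

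By an exchange argument, as in [8, Theorem 2.1], an optimal solution of $P$ has at most one fractional variable. If it has one, its weight is $b$. It is therefore described by a *pattern*, consisting of a set $S$ of items at value 1 and possibly one item $e$ that fills the remaining capacity. The value of the pattern is $c(S)+\rho_e(b-a(S))$, or $c(S)$ if there is no $e$. Only the latter kind occurs in $P'$.

Almost surely, different patterns have different affine functions. We assume such probability-one properties from now on. Each piece of $z$ then belongs to one pattern, and the optimal solution is unique for all but finitely many $b$.

At a breakpoint $b$, let $x^-$ and $x^+$ be the limits of the optimal solution from the left and from the right. We say that $e$ *flips* at $b$ if $\{x_e^-,x_e^+\}=\{0,1\}$. Thus $F$ is the number of flips. Let $\nu(b)$ be the number of items that flip at $b$, and let $J$ be the number of breakpoints with $\nu(b)>0$. Then

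$$J=\sum_{(e,b):\ e\text{ flips at }b}\frac1{\nu(b)},\qquad K\ge J+1. \tag{2.1}$$

For $P'$ we have $K=J+1$.

The rest of this section concerns $P$. Here $z$ is continuous, because $z(b)\le z(b')\le(b'/b)z(b)$ for $0<b<b'$. In particular, both $x^-$ and $x^+$ are optimal at $b$.

**Lemma 2.1.** Let $b$ lie in the closure of a piece of slope $s$, and let $x$ be the solution given by its pattern. Every item used by $x$ has ratio at least $s$. Every group with $\rho_i>s$ carries weight at least $\alpha_i$. If $s>0$, the weight of $x$ is $b$.

Proof: The assertions pass to limits, so let $b$ be interior. Then $x$ has either a fractional item of ratio $s$ and weight $b$, or positive slack and $s=0$.

An item of ratio below $s$ could profitably give weight to the fractional item. Next suppose that a group with $\rho_i>s$ carries less than $\alpha_i$. Move its weight to its item of ratio $\rho_i$, and increase that item at the expense of the fractional item or the slack. One of these two steps improves $x$, a contradiction. □

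Let $F_0$ count the flips from 1 to 0 for which the group of the item is empty in $x^+$.

**Lemma 2.2.** For $P$,

$$K\le n+2+3J+F_0. \tag{2.2}$$

This also holds when all counts are restricted to an interval $[0,b_0]$.

Proof: For a piece of slope $s$, let $q$ be the number of the values $\rho_1,\dots,\rho_n,0$ that are at least $s$. By Lemma 2.1, $q$ is the number of groups used in the interior of the piece, plus one if $s=0$.

Suppose that $x^-=x^+$. This solution is integral, since a fractional solution determines its pattern. The left piece cannot have slope 0, for then all groups would be used and the right pattern would be the same. So an item is completed on the left, and on the right either a new group is started or slack appears. Hence $q$ increases by one.

Suppose that $x^-\ne x^+$. We claim that an item flips. Some group uses one item in $x^-$ and another in $x^+$. Otherwise their midpoint would be feasible and optimal, so they would differ in only one variable and have different values. If one of these two items has value 1, it flips. If both are fractional, all other variables are integral in both solutions. These cannot all agree, since equal total weights and profits would then force the two items to have equal ratios. This proves the claim.

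At such a breakpoint, let $s^-$ and $s^+$ be the two slopes. The groups with $s^-<\rho_i<s^+$ are used in $x^-$ and empty in $x^+$. All but at most one of them contribute to $F_0$. Hence $q$ decreases by at most two more than this contribution.

Since $0\le q\le n+1$, at most $n+1+2J+F_0$ breakpoints have $x^-=x^+$. Exactly $J$ breakpoints have $x^-\ne x^+$. □

## 3. LP Relaxation and the Slopes of z

An *option* of a group is one of its items at value 1, or the empty choice. As in [8], for $\lambda>0$ put

$$\mu_i(\lambda)=\max\Big[0,\ \max_j(c_{ij}-\lambda a_{ij})\Big],\qquad v_\lambda(b)=\lambda b+\sum_i\mu_i(\lambda).$$

The *reduced cost* of a solution is $r(x)=\sum_i\big[\mu_i(\lambda)-\sum_j(c_{ij}-\lambda a_{ij})x_{ij}\big]$. Each term is nonnegative, and

$$v_\lambda(b)-c\cdot x=r(x)+\lambda(b-a\cdot x). \tag{3.1}$$

A *Lagrangian solution* takes in every group an option attaining $\mu_i(\lambda)$. By (3.1), it is optimal for both $P$ and $P'$ when the capacity equals its weight. We write $B(\lambda)$ for this weight.

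The function $\mu_i$ has at most $m$ breakpoints $\beta>0$, which we call the *critical values owned by* group $i$. The largest is $\rho_i$. These are the entries of the sorted list in [8]. Put

$$I(\beta)=(B(\beta+),B(\beta-)],\qquad h(s)=\min(1,1/s).$$

The length $w$ of $I(\beta)$ is the difference of the weights of two options of the owner, and $w\le h(\beta)$. Over $I(\beta)$, the function $z$ increases by the difference of their profits, which is $\beta w\le1$. These intervals partition $(0,B(0+)]$, and $z$ is constant afterwards. We also put $I(0)=(B(0+),B(0+)+1]$.

Call group $i$ an *anchor* if $\alpha_i\ge h(\rho_i)/2$. We regard it as located at $\rho_i$.

**Lemma 3.1.** For $P$, let $b\in I(\beta)$ lie in the closure of a piece of slope $s$. At most one anchor lies strictly between $s$ and $\beta$.

Proof: Let $x$ be as in Lemma 2.1, and suppose that there are two such anchors.

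If $s>\beta$, take the Lagrangian solution $y$ of weight $B(\beta+)\le b$. The anchors are empty in $x$ and used in $y$. Hence some other group has a weight $t$ in $x$ greater than its weight $t'$ in $y$. Lemma 2.1 gives $t\le h(s)$. Giving this group its option in $y$ loses at most $\beta(t-t')$. The two anchors can absorb the freed weight at ratios above $\beta$. This improves $x$, a contradiction.

If $s<\beta$, take $y$ of weight $B(\beta-)\ge b$. The anchors are empty in $y$, and together they carry at least $h(\beta)$ in $x$. Some other group therefore has weights $t<t'\le h(\beta)$. Giving it its option in $y$ gains at least $\beta(t'-t)$. Removing weight $t'-t$ from the anchors loses less, again a contradiction. □

We now turn to the random data. Define $\varphi(s)=s$ for $s\le1$ and $\varphi(s)=2-1/s$ for $s\ge1$. Checking the positions of $s$ and $s'$ relative to 1 gives $|s-s'|h(s)h(s')\le|\varphi(s)-\varphi(s')|$. Hence

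$$|s-s'|\le|\varphi(s)-\varphi(s')|\,(1+s)(1+s'). \tag{3.2}$$

We have $\Pr(\rho_e\le s)=\varphi(s)/2$. Given $\rho_e$, the number $a_e/h(\rho_e)$ has density $2t$ on $[0,1]$. Thus $(\varphi(\rho_i)/2)^m$ is uniform on $[0,1]$, and group $i$ is an anchor with probability $3/4$, independently of $\rho_i$.

The multiplier at which two given options tie has density at most 1, as is seen by exposing one profit last. Therefore

$$\mathrm E[\text{number of critical values of group }i\text{ in }(\lambda,\lambda')]\le m^2(\lambda'-\lambda),\qquad \Pr(\rho_i>\lambda)\le \frac m{2\lambda}. \tag{3.3}$$

Let $R$ consist of $n-2$ random groups, and fix $\lambda>0$. Let $p^-$ and $p^+$ be the values of $\varphi$ at the sixth anchor of $R$ below $\lambda$ and the sixth above $\lambda$. If these do not exist, use 0 and 2 respectively. We call $[p^-,p^+]$ the *window* of $R$ at $\lambda$, and put

$$\Gamma=p^+-p^-,\qquad \delta(\lambda)=\min\Big[n^{-1/m},\ \frac1{n\varphi(\lambda)^{m-1}}\Big].$$

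**Lemma 3.2.** Uniformly in $\lambda$, $\ \mathrm E[\Gamma\,(p^+)^{m-1}]=O(1/n)$ and $\mathrm E\Gamma^2=O(\delta(\lambda)^2)$.

Proof: Let $U=(p^+/2)^m-(p^-/2)^m$. Considering the two sides of $\lambda$ separately gives

$$\Pr(U>t)\le2\Pr\big(\mathrm{Bin}(n-2,3t/8)\le5\big)\qquad(0<t\le1).$$

Hence $\mathrm EU^2=O(n^{-2})$. Both assertions now follow from $\Gamma\,(p^+)^{m-1}\le2^mU$ and $p^+\ge\max(\Gamma,\varphi(\lambda))$. □

## 4. Counting the Flips of One Item

Let $e=(1,1)$, write $(a,c)$ for its coefficients, and fix all other coefficients. Let $f$ be the value function of groups $2,\dots,n$, and $g$ the value function of all items except $e$. Denote their optimal solutions by $X_f(u)$ and $X_g(b)$, with missing variables set to 0. Let $D(x,x')$ be the number of variables equal to 0 in one of $x,x'$ and to 1 in the other. Put

$$\theta_a(b)=g(b)-f(b-a),\qquad \psi(b,u)=\frac1{1+D(X_g(b),X_f(u))}. \tag{4.1}$$

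From now on, $\beta$ and $I(\beta)$ refer to the instance defining $g$. These intervals, including $I(0)$, contain every breakpoint of $z$.

Let $F(\beta)$ be the expectation over $(a,c)$ of the number of flips of $e$ in $I(\beta)$, ignoring a possible flip at $b=a$. Let $J(\beta)$ be the same expectation with each flip weighted by $1/\nu(b)$. Symmetry and (2.1) give

$$\mathrm EF=N\,\mathrm E\sum_\beta F(\beta)+O(N),\qquad \mathrm EJ=N\,\mathrm E\sum_\beta J(\beta)+O(N), \tag{4.2}$$

with nonnegative error terms.

If $\beta$ is owned by a group $i\ge2$, let $R$ consist of the groups other than 1 and $i$. Let $\Gamma(\beta)$ be the length of the window of $R$ at $\beta$. Note that $R$ is independent of groups 1 and $i$, and hence of $\beta$. For the at most $m$ remaining values of $\beta$, including 0, put $\Gamma(\beta)=2$.

**Lemma 4.1.** For $P$, let $A$ be the set of $(a,b)$ such that $0<a<\min(1,b)$, $0<\theta_a(b)<1$, and $e$ flips at $b$ when $c=\theta_a(b)$. Then

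$$F(\beta)=\iint_{(a,b)\in A,\ b\in I(\beta)}|g'(b)-f'(b-a)|\,da\,db\le4\Gamma(\beta). \tag{4.3}$$

Inserting the factor $\psi(b,b-a)$ in the integral gives $J(\beta)$. If $\beta$ is owned by a group $i\ge2$, then $\varphi(g'(b))$ and $\varphi(f'(b-a))$ lie in the window at almost every point contributing to the integral.

Proof: A flip of $e$ at $b$ implies $z(b)=g(b)=c+f(b-a)$, that is, $\theta_a(b)=c$.

Fix $a$. For all but finitely many $c$, every root $b$ of this equation has $\theta_a'(b)\ne0$. Moreover, $b$ and $b-a$ are then interior to pieces of $g$ and $f$, and the optimal solutions there are unique. At a flip, the two limit solutions are therefore $X_g(b)$ and $X_f(b-a)$ with $e$ added. Each has a fractional variable or positive slack, and so determines its pattern. Thus the two slopes of $z$ at $b$ are $g'(b)$ and $f'(b-a)$, and $1/\nu(b)=\psi(b,b-a)$. Substituting $c=\theta_a(b)$ on each linear piece of $\theta_a$ gives both integral formulas. Exceptional null sets of $(a,c)$ contribute nothing.

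By Lemma 3.1 for the full instance, at most three anchors of $R$ lie strictly between the two slopes. By Lemma 3.1 for $g$, at most one lies strictly between $g'(b)$ and $\beta$. So at most five lie strictly between either slope and $\beta$. This proves the last assertion.

By (3.2), the integrand is at most $\Gamma(\beta)(1+g'(b))(1+f'(b-a))$. We have $\partial\theta_a(b)/\partial a=f'(b-a)\ge0$, and $0<\theta_a(b)<1$ on $A$. Hence the last factor has integral at most 2 over $a$. The factor $1+g'(b)$ has integral at most 2 over $I(\beta)$. □

For $P'$, the functions $f$ and $g$ are right-continuous step functions. Let $df$ and $dg$ denote the measures formed by their jumps.

**Lemma 4.2.** For $P'$, we have $F(\beta)\le2$ and

$$J(\beta)\le\int_{I(\beta)}dg(b)\int_0^{\min(1,b)}\psi(b,b-a)\,da+\int df(u)\int_{I(\beta)\cap(u,u+1)}\psi(b,u)\,db. \tag{4.4}$$

Suppose also that $b\ge1$ and $\theta_a(b)\le1$ for all $b\in I(\beta)$ and $0<a<1$. Then $F(\beta)\ge\beta|I(\beta)|$, and $J(\beta)$ is at least the first term of (4.4).

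Proof: For $b\ge a$, item $e$ is used exactly when $c>\theta_a(b)$. The function $\theta_a$ is nonnegative. It jumps up with $g$ and down with $f(\cdot-a)$, and for almost every $a$ these jumps are at different points.

At each jump, the probability of a flip is the length of the part of the jump lying in $[0,1]$. If there is a flip, then $1/\nu(b)=\psi(b,b-a)$. Integrating over $a$, with $b=u+a$ for the jumps of $f$, gives (4.4) and the lower bounds.

The jumps of $g$ contribute at most $\beta|I(\beta)|\le1$ to $F(\beta)$. For fixed $b$, the intervals $(g(b)-f(u),\,g(b)-f(u-))$ are disjoint. Hence the jumps of $f$ contribute at most $|I(\beta)|\le1$. □

## 5. Optimal Solutions near a Given Multiplier

To estimate $\psi$, we use the following consequence of Lueker [10, Corollary 2.5].

**Theorem 5.1.** There is a constant $C$ with the following property. Let $0<\xi<1/2$, and take at least $C\log(1/\xi)$ independent numbers uniform on $[-1,1]$. With probability at least $1-\xi$, every point of $[-1/2,1/2]$ is within $\xi$ of one of their subset sums. □

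Fix $\lambda>0$, and define $M$ according to the problem:

$$\begin{aligned}&P\ \ (m\ge2,\ \lambda\le1/8):&&M=\min(n\lambda,\lambda^{1-m}),\\&P'\ (m\ge1,\ \lambda\le\log n):&&M=n\min(\lambda,1).\end{aligned} \tag{5.1}$$

Put $L=\log M$, $h=h(\lambda)$ and $\Lambda=1/h$. In both cases $M\le n\lambda h$, and $\Lambda\le L$ when $M$ is large.

Let $R$ consist of $n-2$ random groups. Let $B$ be the weight of its Lagrangian solution at $\lambda$, and put $W=[B-1,B+2]$. An *extension* of $R$ adds at most two groups, each of at most $m$ items with coefficients in $[0,1]$. When $\lambda=\beta$ in Section 4, the instances of $f$ and $g$ are extensions of $R$. For $b\in I(\beta)$, both $b$ and $b-a$ then lie in $W$.

Call a group *$\eta$-rigid* if $|\max_j(c_{ij}-\lambda a_{ij})|\ge\eta$. Let $\eta\le\lambda$. In a group that is not $\eta$-rigid, one profit is within $\eta$ of $\lambda a_{ij}$, and all profits are at most $2\lambda$. Hence

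$$\Pr(\text{some group of }R\text{ is not }\eta\text{-rigid})\le m2^m\,n\eta\lambda^{m-1}. \tag{5.2}$$

**Lemma 5.2.** There are positive constants $C_1,C_2,\varepsilon,M_0$ with the following property. Let $M\ge M_0$ and $\gamma=C_1\Lambda L^2/n$. With probability at least $1-M^{-\varepsilon}$, we have $B\ge3$ and the following hold for all extensions $Q$ of $R$.

(a) $0\le v_\lambda(u)-z(u)\le\gamma$ for $u\in W$, where both functions refer to $Q$.

(b) If $X$ and $X'$ are optimal solutions of two extensions at capacities in $W$, then $D(X,X')\le C_2\sqrt\Lambda L$.

(c) For every such $X$, the set of $u\in W$ with $D(X,X_Q(u))<\varepsilon L/\sqrt\Lambda$ has measure at most $M^{-1/4}$. Here $X_Q(u)$ is the optimal solution of $Q$. In the case of $P$, we assume here that each added group of $Q$ has a profit greater than $2\lambda$.

(d) In the case of $P$, the value function of $Q$ has slopes below $1/4$ on $W$.

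Proof: Each exceptional event below has probability $O(M^{-\kappa})$ for some constant $\kappa>0$. Note that $\gamma\le C_1L^3/M$ is small.

(a) Let $\tau=C_3\Lambda L/n$, with $C_3$ a large constant. We mark groups independently, each with probability $\Omega(h\tau)$. A marked group will have an alternative to its best option with reduced cost at most $\tau$. Write $p_j=c_{ij}-\lambda a_{ij}$.

If $m\ge2$ and $\lambda\le1/4$, require

$$p_1\in[1/2,3/4],\qquad p_2\in[p_1-\tau,p_1],\qquad c_{ij}\le1/2\quad(j\ge3).$$

Given this event, $a_{i1}$ and $a_{i2}$ are independent and uniform. The alternative is item 2, and the weight change $a_{i2}-a_{i1}$ has density at least $1/2$ on $[-1/2,1/2]$. After a further random thinning, the change is uniform on this interval, which is $[-h/2,h/2]$.

In the other cases, require $|p_1|\le\tau$, $a_{i1}\le h/2$, and $p_j<0$ for $j\ge2$. If $p_1<0$, require also $a_{i1}\ge\tau/\lambda$. The alternative is to remove or insert item 1. The weight change is uniform on $[-h/2,0]\cup[\tau/\lambda,h/2]$. This law is within total variation distance $\tau/(\lambda h)=O(L^2/M)$ of the uniform law on $[-h/2,h/2]$.

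Let $\ell$ be a large constant times $L$, and then choose $C_3$. Except with probability $O(L^3/M)$, there are $\ell$ marked groups, and their weight changes coincide with independent uniform numbers on $[-h/2,h/2]$.

Apply Theorem 5.1 to half of these numbers. Their subset sums come within $1/(2M)$ of every point of $[-h/4,h/4]$. Since $\Lambda\le L$, the other half contains at least $16\Lambda$ numbers in each of $[h/4,h/2]$ and $[-h/2,-h/4]$, except with probability $O(1/M)$. Partial sums of these come within $h/4$ of every point of $[-4,4]$. Thus, for every $t\in[-3,3]$, some set of alternatives changes the weight by an amount in $[t-1/M,t]$. In particular, $B\ge3$.

A Lagrangian solution of $Q$ has weight in $[B,B+2]$. So for every $u\in W$ there is a feasible 0-1 solution with reduced cost at most $\ell\tau$ and slack at most $1/M$. In (3.1), this slack costs at most $\lambda/M$. That is at most $L/n$ for $P'$, and also for $P$ if $\lambda\le ML/n$.

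In the remaining case, $M=\lambda^{1-m}$. A group is an anchor in $[\lambda-ML/n,\lambda)$ with probability $\Omega(L/n)$. So $R$ contains one, except with probability $M^{-\Omega(1)}$. This anchor is unmarked and empty. Filling the slack with it reduces the cost of the slack to at most $L/n$. This proves (a).

(b) Let $r_i$ be the reduced cost of the second best option of group $i$. Then $\Pr(r_i\le t)\le C_0t$, where $C_0=m(m+1)$. Call a set $T$ of groups of $R$ *cheap* if $\sum_{i\in T}r_i\le4\gamma$. With $H=4C_0n\gamma$, the expected number of cheap sets of size $j$ is at most

$$\frac{n^j}{j!}\cdot\frac{(4C_0\gamma)^j}{j!}=\frac{H^j}{(j!)^2}\le\Big(\frac{8H}{j^2}\Big)^j. \tag{5.3}$$

Except with probability $1/M$, there is therefore no cheap set of size $\lceil5\sqrt H\rceil$, and hence no larger one.

By (a), the solutions $X$ and $X'$ have reduced costs at most $\gamma$. Round their fractional variables to the nearest integer, obtaining $\hat X$ and $\hat X'$. The reduced cost of a fractional group is a convex combination of the costs of two options, so rounding at most doubles it. Hence the groups of $R$ in which $\hat X$ and $\hat X'$ differ form a cheap set $T$. Finally, $D(X,X')\le2(|T|+2)$.

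(c) Put $k=2\varepsilon L/\sqrt\Lambda$. For small $\varepsilon$, uniformly in $\Lambda\ge1$,

$$(m+1)^k\sum_{j\le k}\frac{H^j}{(j!)^2}\le\Big(\frac{8(m+1)H}{k^2}\Big)^k=\Big(\frac{O(\Lambda^2)}{\varepsilon^2}\Big)^{2\varepsilon L/\sqrt\Lambda}\le M^{1/8}.$$

The first inequality uses $H^j\le(H/k^2)^kk^{2j}$ and $\sum_jk^{2j}/(j!)^2\le\exp(2k)$. By Markov's inequality, except with probability $M^{-1/8}$, there are at most $M^{1/4}$ ways to choose a cheap set of size at most $k$ together with options for its groups.

Suppose that $D(X,X_Q(u))<k/2$. The rounded solutions then differ in at most $k/2+2\le k$ groups. Given $X$, there are consequently at most $(m+1)^2M^{1/4}$ possibilities for $\hat X_Q(u)$.

We show that $u$ is close to the weight of $\hat X_Q(u)$. The slack of $X_Q(u)$ is at most $\gamma/\lambda=O(L^3/M)$. For $P$ we must also consider a fractional variable. Put $\eta=M^{3/4}/n\le\lambda$. By (5.2) and the assumption on the added groups, all groups of $Q$ are $\eta$-rigid, except with probability $O(M^{-1/4})$. In such a group, either the empty option or every item has reduced cost at least $\eta$. A fractional variable is therefore within $\gamma/\eta=O(L^3M^{-3/4})$ of an integer.

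The set in (c) thus has measure $O(L^3M^{-1/2})$, which is at most $M^{-1/4}$.

(d) Except with exponentially small probability, $R$ has an anchor in $[3/16,1/4)$. Its empty option has reduced cost at least $1/32>\gamma$. By (a), it is used at every capacity in $W$. Lemma 2.1 now gives (d). □

We call $R$ *good at* $\lambda$ if the conclusions of Lemma 5.2 hold. Choose a constant $\lambda_0\le1/8$ so small that, for $m\ge2$, the number $\lambda_0^{1-m}$ exceeds $M_0$ and the other constant thresholds on $M$ needed below.

## 6. Lower Bounds

Let $\beta$ be owned by a group $i\ge2$, and let $R$ be good at $\lambda=\beta$. For $b\in I(\beta)$, Lemma 5.2(a) gives

$$|\theta_a(b)-\lambda a-\mu_1(\lambda)|\le\gamma,\qquad |f(b)-f(b-1)-\lambda|\le\gamma. \tag{6.1}$$

Here $\mu_1$ refers to group 1 without $e$, and is 0 if $m=1$.

**Theorem 6.1.** For $P$ with $m=2$,

$$\mathrm EK=\Omega(n\log\log n),\qquad \mathrm EF=\Omega(n\log n).$$

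For $P$ with $m\ge3$,

$$\mathrm EK=\Omega(n^{2-2/m}/\log n),\qquad \mathrm EF=\Omega(n^{2-2/m}).$$

Proof: Consider the groups $i\ge2$ satisfying

$$a_{i1}\ge3/4,\qquad a_{i2}\le1/4,\qquad c_{i2}\in[1/2,3/4],\qquad c_{ij}\le1/4\quad(j\ge3),$$

$$c_{i1}=c_{i2}+\beta(a_{i1}-a_{i2})\quad\text{for some }\beta\in[n^{-1/m},\lambda_0].$$

Such a group owns $\beta$, with $|I(\beta)|\ge1/2$ and $\mu_i(\beta)>1/4$. Each group produces such a $\beta$ with density bounded below by a positive constant.

Condition on this group, and put $\lambda=\beta$. Then $M=\lambda^{1-m}\le n\lambda$. Let $\eta=M/(m2^{m+2}n)$. By Lemma 5.2 and (5.2), the following hold together with probability bounded below by a positive constant:

- $R$ is good at $\lambda$.
- All groups of $R$ are $\eta$-rigid.
- The $m-1$ items of group 1 other than $e$ have profits in $[1/2,3/4]$.

Assume them. Every group in the instance of $g$ is then $\eta$-rigid. By the choice of $\lambda_0$, we have $\gamma\le\eta/4$.

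We first show that every crossing in $I(\beta)$ is a flip. By (6.1), $1/4<\theta_a(b)<1$. If $c>1/4$, Lemma 5.2(d) shows that $cx+f(b-ax)$ increases with $x\in[0,1]$. Hence

$$z(b)=\max[g(b),\ c+f(b-a)]\qquad(b\in I(\beta)),$$

and $e$ flips wherever $\theta_a-c$ changes sign. The restriction to $A$ can therefore be dropped from the integral in (4.3).

Next we show that $|g'(b)-\lambda|\ge\eta-\gamma$. This is clear if $g'(b)=0$, since $\lambda\ge\eta$. Otherwise, let $e'$ be the fractional item of $X_g(b)$, and let $p=c_{e'}-\lambda a_{e'}$. By rigidity, either $p\le-\eta$, or the group of $e'$ has $\mu\ge\eta$. In the second case, $\mu-px_{e'}\le\gamma$ gives $p\ge\eta-\gamma$. In both cases,

$$|g'(b)-\lambda|=|p|/a_{e'}\ge\eta-\gamma.$$

Together with (6.1), this yields

$$\int_0^1|g'(b)-f'(b-a)|\,da\ \ge\ |g'(b)-f(b)+f(b-1)|\ \ge\ \eta-2\gamma\ \ge\ \eta/2.$$

Thus $F(\beta)=\Omega(M/n)$. Lemma 5.2(b) gives $\psi=\Omega(1/L)$, and so $J(\beta)=\Omega(M/(nL))$. Summing over the owners in (4.2), we obtain

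$$\mathrm EF=\Omega\Big(n\int_{n^{-1/m}}^{\lambda_0}\frac{d\lambda}{\lambda^{m-1}}\Big),\qquad \mathrm EJ=\Omega\Big(n\int_{n^{-1/m}}^{\lambda_0}\frac{d\lambda}{\lambda^{m-1}\log(1/\lambda)}\Big). \tag{6.2}$$

For $m=2$, the integrals have orders $\log n$ and $\log\log n$. For $m\ge3$, they have orders $n^{1-2/m}$ and $n^{1-2/m}/\log n$. Finally, $K\ge J$. □

**Theorem 6.2.** For $P'$ with $m\ge1$, $\ \mathrm EK=\Omega(n^2/\log n)$ and $\mathrm EF=\Omega(n^2)$.

Proof: With constant probability, a group $i\ge2$ is an anchor in $[1/8,1/4]$. It then owns $\beta=\rho_i$, and $|I(\beta)|=\alpha_i\ge1/2$. With conditional probability bounded below by a positive constant, $R$ is good at $\beta$ and the profits in group 1 other than $c$ are at most $1/2$.

Then (6.1) gives $\theta_a(b)\le3/4+\gamma<1$. By Lemmas 4.2 and 5.2(b), $F(\beta)\ge1/16$ and $J(\beta)=\Omega(1/\log n)$. Now apply (4.2). □

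## 7. Upper Bounds

**Theorem 7.1.** The bounds of Theorem 6.1 are sharp up to constant factors.

Proof: The value $\beta=0$ and the values owned by group 1 contribute $O(1)$ to the sums in (4.2). For every other $\beta$, Lemmas 3.2 and 4.1 give

$$\mathrm E[F(\beta)\mid\text{owner}]=O(\delta(\beta)). \tag{7.1}$$

Since $\delta(\beta)=O(1/n)$ for $\beta\ge1$, it follows from (3.3) that

$$\mathrm EF=O\Big(n+n^2\int_0^1\delta(\lambda)\,d\lambda\Big).$$

This is the required bound on $\mathrm EF$. To bound $\mathrm EK$, we estimate the terms $F_0$ and $J$ of (2.2).

If a flip of $e$ counts in $F_0$, then group 1 is empty in $X_g(b)$. By Lemmas 2.1 and 4.1, its other $m-1$ items then satisfy $\varphi(\rho)\le p^+$. Given $R$ and the owner, this event has probability $(p^+/2)^{m-1}$. By (4.3) and Lemma 3.2, such flips in $I(\beta)$ have expected number $O(1/n)$. Hence $\mathrm EF_0=O(n)$.

It remains to estimate $\mathrm E\sum_\beta J(\beta)$. Put $\lambda_1=n^{-1/m}/\log n$. In the first three cases below we use only $J(\beta)\le F(\beta)$ and (7.1).

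(i) The values $\beta>\lambda_0$ contribute $O(1)$.

(ii) The values $\beta<\lambda_1$ contribute $O(n\lambda_1n^{-1/m})=O(n^{1-2/m}/\log n)$.

(iii) Consider the values $\beta\le\lambda_0$ whose owner has all profits at most $2\beta$. A group owns such a value in $[\lambda,2\lambda]$ with probability at most $(4\lambda)^m$. This range contributes $O(n\lambda^m\delta(\lambda))=O(\lambda)$. Summing over $\lambda=2^{-t}$ gives $O(1)$.

(iv) For each remaining $\beta$, apply Lemma 5.2 with $\lambda=\beta$. Suppose that $R$ is good. By (d) and Lemma 4.1, the integrand in (4.3) is at most $\Gamma(\beta)$. Apply (c) with $X=X_g(b)$, taking for $Q$ the instance of $f$. This gives

$$\int_0^1\psi(b,b-a)\,da\le\frac1{\varepsilon L}+M^{-1/4}.$$

Hence $J(\beta)=O(\Gamma(\beta)/L)$. By the Cauchy-Schwarz inequality and Lemma 3.2, the event that $R$ is not good contributes $O(\delta(\beta)M^{-\varepsilon/2})$. Therefore $\mathrm E[J(\beta)\mid\text{owner}]=O(\delta(\beta)/L)$.

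On $[\lambda_1,n^{-1/m}]$ we have $L=\Theta(\log n)$. On $[n^{-1/m},\lambda_0]$ we have $L=(m-1)\log(1/\lambda)$. Combining the four cases with (3.3) and (4.2), we get

$$\mathrm EJ=O\Big(n+\frac{n^{2-2/m}}{\log n}+n\int_{n^{-1/m}}^{\lambda_0}\frac{d\lambda}{\lambda^{m-1}\log(1/\lambda)}\Big).$$

This matches (6.2), and Lemma 2.2 completes the proof. □

**Theorem 7.2.** The bounds of Theorem 6.2 are sharp up to constant factors.

Proof: The bound $F(\beta)\le2$ gives $\mathrm EF=O(n^2)$.

By (3.3), the expected number of critical values outside $[1/\log n,\log n]$ is $O(n/\log n)$. For these, for $\beta=0$ and for the values owned by group 1, we use $J(\beta)\le2$.

Let $\lambda=\beta$ be any other critical value, so that $L=\Theta(\log n)$. Suppose that $R$ is good. By Lemma 5.2(c), the first term of (4.4) is at most $\sqrt\Lambda/(\varepsilon L)+M^{-1/4}$.

In the second term, $u$ lies in $(B-1,B+2]$. By (a), $f$ increases by at most $3\lambda+\gamma$ over this interval. Apply (c) with $X=X_f(u)$, taking for $Q$ the instance of $g$. Since $|I(\beta)|\le1/\Lambda$, the second term is at most

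$$(3\lambda+\gamma)\Big(\frac1\Lambda\cdot\frac{\sqrt\Lambda}{\varepsilon L}+M^{-1/4}\Big)=O\Big(\frac{\sqrt\Lambda}{\log n}\Big).$$

The event that $R$ is not good contributes at most $2M^{-\varepsilon}$.

For the owner $i$ we have $\Lambda\le\max(1,\rho_i)$, and (3.3) gives $\mathrm E\sqrt{\max(1,\rho_i)}=O(1)$. Therefore $\mathrm E\sum_\beta J(\beta)=O(n/\log n)$. The result follows from (4.2) and $K=J+1$. □

The superlinear growth for $P$ comes entirely from the largest nontrivial capacities, which are close to $n/2$.

**Theorem 7.3.** For $P$ with $m\ge2$ and any fixed $0<d<1/2$, the expected number of pieces of $z$ on $[0,dn]$ is $O(n)$. The constant depends on $d$.

Proof: As $\lambda\to0$, the best option of a group becomes its most profitable item, whose expected weight is $1/2$. By Hoeffding's inequality, there is a constant $\lambda_d>0$ such that $B(\lambda_d)>dn$, except with exponentially small probability. When this holds, only intervals $I(\beta)$ with $\beta\ge\lambda_d$ meet $[0,dn]$. By (7.1), these account for $O(n)$ flips in expectation. On the exceptional event we use $F(\beta)\le8$. Lemma 2.2, with $J\le F$ and $F_0\le F$, finishes the proof. □

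## 8. Conclusion

For independent uniform coefficients and fixed $m\ge2$, the linear-size list that solves the relaxation in [8] has no exact counterpart listing the pieces of $z$. The expected excess factor is of order $\log\log n$ for $m=2$, the case tested in [8]. Already for $m=3$, the expected number of pieces is of order $n^{4/3}/\log n$. For every fixed $m\ge2$, it nevertheless stays polynomially below that of $P'$.

The results also determine the cost of dynamic programming. On the ordinary knapsack problem, the Nemhauser-Ullmann algorithm lists the Pareto-optimal solutions of the first $i$ items for $i=1,\dots,n$. With unit-cost arithmetic, its time is proportional to the total length of these lists. By Theorems 6.2 and 7.2, its expected time on uniform data, with the items taken in input order, is $\Theta(n^3/\log n)$.

Our lower bounds concern the whole value function, and they do not bound the time needed for a single capacity. We note, however, that the capacity singled out by Theorem 7.3 corresponds to the row $d=0.5$ of Table 9.1 in [8], where the branch-and-bound trees were largest. The leading constants and the concentration of $K$ about its mean are not determined here.
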